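\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hyp}{Hypothesis}[section]
\newtheorem*{tp}{Threshold Problem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ka}{k_{\mathrm{aux}}}
\newcommand{\kd}{k_{\mathrm{dyn}}}

\title[Time-dependent dilution versus auxostats]{The largest possible gain of time-dependent dilution over auxostats in a trait-structured Monod chemostat}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we study how low the mean half-saturation constant of a population can be kept in a trait-structured chemostat. Mutation is diffusive with a positive rate, the kinetics is of Monod type with a common maximal growth rate and half-saturation constants in $[r_0,r_1]$, and the dilution rate may be as large as any growth rate in the reactor. Let $\ka$ be the lowest level of a stationary state, and let $\kd$ be the infimum of the levels that arbitrary controls can reach and maintain. We first prove that
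\[
\kd\le \ka\le r_0+r_1-\frac{r_0r_1}{\kd}.
\]
We then show that the pairs $(\kd,\ka)$ are dense in this region when the planar trait domain and the half-saturation function vary. In particular, the supremum of $\ka/\kd$ is $(r_0+r_1)^2/(4r_0r_1)$. Finally, on any smooth bounded domain, we construct a half-saturation function for which a periodic bang-bang control maintains a prescribed target, whereas no auxostat and no constant control does. This holds on an interval of mutation rates whose endpoints have an arbitrarily large prescribed ratio.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{General context}
In a continuous culture, the dilution rate acts on the substrate concentration and, through it, on the outcome of selection. Alvarez-Latuz, Bayen and Coville \cite{ABC} studied this control problem for a population with density $f$ on a trait domain $\Omega$, feeding on a substrate $s$:
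\begin{equation}\label{main}
\begin{dcases}
\partial_t f=(\mu(s(t),z)-u(t))f+\alpha\Delta_z f & \text{for } t>0,\ z\in\Omega,\\
\dot s=-\int_\Omega\mu(s,z)f\,dz+u(t)(s_{in}-s) & \text{for } t>0,\\
\partial_{\vec n}f=0 & \text{for } t>0,\ z\in\partial\Omega.
\end{dcases}
\end{equation}
Here $u$ is the dilution rate, $\alpha$ is the mutation rate, and
\[
\mu(s,z)=g(s,r(z)),\qquad g(s,\rho):=\frac{\bar\mu s}{s+\rho}.
\]
The objective is to bring the mean half-saturation constant
\[
\K[f]:=\frac{\int_\Omega r f\,dz}{\int_\Omega f\,dz}
\]
below a level $k_0$ and to keep it there. Proposition~1.6 of \cite{ABC} shows that this can be done for every $k_0>\min r$ when $\alpha$ is less than some $\alpha_0$, and Theorem~1.7 of \cite{ABC} then provides a time-optimal control. For $\alpha>0$, the proof of reachability uses an \emph{auxostat}. This is a feedback that drives $s$ to a constant set-point, and hence drives the population to a stationary state. We determine how much can be lost by restricting to such controls.

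\subsection{Related works}
For finitely many strains, Bayen and Mairet \cite{BM} studied minimum time selection through Pontryagin's principle, and stabilization by auxostats is treated in \cite{BCM}. In \cite{ABC}, the entry time is minimized numerically among auxostats and among constant controls. To our knowledge, these classes have not been compared with the class of all controls as regards the levels that they can maintain.

It is classical that fluctuations can change the outcome of competition when growth curves have different shapes \cite{AM,BHW}. For trait-structured populations in a prescribed periodic environment, see \cite{AGAML,FM}. In particular, \cite{FM} gives a population that evolves under fluctuations and then outperforms, in a given constant environment, the population that evolved there. Our question requires beating all constant environments at once.

We borrow several ideas. Section~\ref{sec3} uses the mechanism of \cite{AM}, and the reduction of a domain with thin channels to finitely many compartments \cite{HV,JM}. Section~\ref{sec4} uses the ``survival of the flattest'' \cite{W}. The energy estimate in Section~\ref{sec2} reflects the known fact that a periodic growth exponent is at most the average of the frozen ones (see \cite{LLPZ}). We combine it with the convexity argument behind the Kantorovich inequality.

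\subsection{A threshold problem}
We say that a solution of \eqref{main} \emph{holds the level} $k$ if $\K[f(t,\cdot)]\le k$ for all large $t$. This is the reach-and-stay condition of \cite{ABC}.

\begin{tp}
Can an admissible control hold a level that no auxostat holds? If so, by how much can the level be lowered, and by how much can the admissible range of mutation rates be enlarged?
\end{tp}

\subsection{Notation and assumptions}
The positive constants $\bar\mu$, $s_{in}$, $u_{max}$ and $r_0<r_1$ are fixed.
\begin{itemize}
\item A \emph{landscape} is a pair $(\Omega,r)$, where $\Omega\subset\R^d$ is a smooth bounded connected open set, $r\in C^1(\overline\Omega)$, and $r_0\le r\le r_1$.
\item Controls are measurable functions $u:\R_+\to[0,u_{max}]$.
\item Initial data satisfy $s(0)\in(0,s_{in})$ and $0\le f(0,\cdot)\in L^1(\Omega)\setminus\{0\}$. By \cite[Theorem~1.1]{ABC}, each control and each initial datum give a unique global solution, and $f$ is positive for $t>0$.
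\item We write $m(t):=\int_\Omega f(t,z)\,dz$, $p:=f/m$ and $K(t):=\K[f(t,\cdot)]$.
\item For $\sigma\in[0,s_{in}]$, $\Lambda(\sigma)$ is the largest Neumann eigenvalue of $\alpha\Delta+\mu(\sigma,\cdot)$, and $\varphi_\sigma>0$ is its eigenfunction with integral $1$. Both are continuous in $\sigma$, and $\varphi_0=1/|\Omega|$.
\item For a probability measure $\nu$ on $[r_0,r_1]$, $\langle\nu\rangle$ is its mean and $g(s,\nu):=\int g(s,\rho)\,d\nu(\rho)$. The probability measure on $\{r_0,r_1\}$ with mean $\kappa$ is denoted by $\pi_\kappa$.
\item $\overline F$ is the average of a periodic function $F$, and $e^{t\Delta}$ is the Neumann heat semigroup.
\end{itemize}
The next hypothesis is in force throughout. Its condition on $u_{max}$ is implied by the one in \cite[Proposition~1.6]{ABC}.

\begin{hyp}\label{hyp}
One has $\alpha>0$ and $u_{max}\ge g(s_{in},r_0)$.
\end{hyp}

\subsection{Overview of the results and organization}
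Given a landscape and $\alpha$, set
\begin{align*}
\ka&:=\min_{\sigma\in[0,s_{in}]}\K[\varphi_\sigma],\\
\kd&:=\inf\{k\ |\ \text{from every initial datum, some control holds the level }k\}.
\end{align*}
By Lemmas~\ref{lem:conv} and \ref{lem:track} below, $\ka$ is the infimum of the levels held by solutions whose substrate converges. This class contains all the auxostat trajectories of \cite{ABC}.

\subsubsection{A lower bound for all controls}

\begin{theorem}\label{th1}
Under Hypothesis~\ref{hyp}, for every landscape, control and initial datum,
\begin{equation}\label{lower}
\limsup_{t\to+\infty}K(t)\ge\frac{r_0r_1}{r_0+r_1-\ka}.
\end{equation}
Moreover, $(\kd,\ka)$ belongs to
\[
\mathcal R:=\Big\{(k,k')\in[r_0,r_1]^2\ \Big|\ k\le k'\le r_0+r_1-\frac{r_0r_1}{k}\Big\}.
\]
\end{theorem}

Section~\ref{sec2} contains the proof.

\subsubsection{Sharpness}
Our main result is that $\mathcal R$ cannot be replaced by a smaller closed set, whatever the operating parameters are.

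\begin{theorem}\label{th2}
Fix $\alpha$ and assume Hypothesis~\ref{hyp}. As $(\Omega,r)$ ranges over the landscapes with $\Omega\subset\R^2$ and $r\in C^\infty(\overline\Omega)$, the pairs $(\kd,\ka)$ form a dense subset of $\mathcal R$. Consequently, over all landscapes,
\[
\sup\frac{\ka}{\kd}=\frac{(r_0+r_1)^2}{4r_0r_1},\qquad \sup\,(\ka-\kd)=(\sqrt{r_1}-\sqrt{r_0})^2 .
\]
\end{theorem}

We prove this in Section~\ref{sec3}. The control used there regulates the substrate along a periodic set-point, whose oscillation may be prescribed as small and as slow as one likes before the landscape is chosen.

\subsubsection{Targets that require large oscillations}
In the last result the domain is prescribed, and it may be an interval. For $s\ge0$ and $\rho\in[r_0,r_1]$, let
\begin{equation}\label{Phi}
\Phi_s(\rho):=\rho+\frac{(\rho-r_0)(r_1-\rho)}{s+\rho}=s+r_0+r_1-\frac{(s+r_0)(s+r_1)}{s+\rho}.
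\end{equation}
The upper boundary of $\mathcal R$ is the graph of $\Phi_0$.

\begin{theorem}\label{th3}
Assume $u_{max}\ge g(s_{in},r_0)$. Let $\Omega\subset\R^d$ be a smooth bounded domain, and let $k_0\in(r_0,r_1)$, $k_1\in[k_0,\Phi_{s_{in}}(k_0))$, $L>1$ and $\eps>0$. There are $\alpha_1>0$ and $r\in C^\infty(\overline\Omega)$, with $\min r=r_0$ and $\max r=r_1$, for which the following hold.
\begin{itemize}
\item[(a)] For every $\alpha\in(0,\alpha_1]$, the level $k_0$ can be held from every initial datum. For each $\alpha\in[\alpha_1/L,\alpha_1]$, a single periodic control with values in $\{0,u_{max}\}$ does so for all initial data.
\item[(b)] If $\alpha\in[\alpha_1/L,\alpha_1]$, every solution that holds the level $k_1$ satisfies
\[
\liminf_{t\to+\infty}s(t)\le\eps\qquad\text{and}\qquad\limsup_{t\to+\infty}s(t)\ge s_{in}-\eps,
\]
and its control is not constant. In particular, $\ka\ge k_1$.
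\end{itemize}
\end{theorem}

The construction occupies Section~\ref{sec4}. It shows that the best constant $\alpha_0$ in \cite[Proposition~1.6]{ABC} can exceed the best one obtainable with auxostats by any factor $L$. For $\alpha\in[\alpha_1/L,\alpha_1]$, the minimum time is finite, but it is infinite in both classes of controls explored numerically in \cite{ABC}.

\section{A lower bound for all controls}\label{sec2}

\subsection{Reformulation of the state equation}
By \eqref{Phi}, the function $\Phi_s$ is increasing and concave, it fixes $r_0$ and $r_1$, and $\Phi_s(\rho)\ge\rho$. For $r_0<\rho<r_1$, $\Phi_s(\rho)$ is strictly decreasing in $s$. Moreover,
\begin{equation}\label{key}
g(s,\rho)=b(s)\big(s+r_0+r_1-\Phi_s(\rho)\big),\qquad b(s):=\frac{\bar\mu s}{(s+r_0)(s+r_1)}.
\end{equation}
Hence $p=w/\int_\Omega w$, where $w$ solves the Neumann problem
\begin{equation}\label{lin}
\partial_tw=\alpha\Delta w-b(s(t))\,\Phi_{s(t)}(r(z))\,w.
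\end{equation}

As in \cite{ABC}, the quantity $M:=s+m-s_{in}$ satisfies $\dot M=-uM$. Thus $m$ is bounded and $s$ is Lipschitz, with $0<s<s_{in}$. Set
\[
G:=\int_\Omega\mu(s,z)p\,dz\in[g(s,r_1),g(s,r_0)],\qquad \beta:=\frac{m}{s_{in}-s}=\frac1{1-M/m}.
\]
Then
\begin{equation}\label{sdot}
\dot s=(s_{in}-s)(u-\beta G),\qquad \frac{d}{dt}\frac Mm=-G\,\frac Mm .
\end{equation}
In particular, $|\beta-1|$ is non-increasing. We also have
\begin{equation}\label{beta}
u\notin L^1(\R_+)\quad\Longrightarrow\quad\beta(t)\to1 .
\end{equation}
Indeed, $\dot s\ge s_{in}u-Cs$ for some constant $C$. So if $u$ is not integrable, then neither is $s$, nor $G$.

\subsection{Convergent and periodic substrate concentrations}
The first lemma is a version of the convergence argument of \cite[Section~3]{ABC} that covers all controls and the two endpoints.

\begin{lemma}\label{lem:conv}
If $s(t)\to\sigma\in[0,s_{in}]$, then $p(t,\cdot)\to\varphi_\sigma$ in $L^2(\Omega)$. In particular, if $\int_0^\infty b(s(t))\,dt<\infty$, then $p(t,\cdot)\to1/|\Omega|$.
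\end{lemma}

\begin{proof}
Write $fe^{\int_0^t(u-\Lambda(\sigma))}=\lambda(t)\varphi_\sigma/\|\varphi_\sigma\|_2+w^\perp$ with $w^\perp$ orthogonal to $\varphi_\sigma$. Let $\gamma>0$ be the spectral gap of $\alpha\Delta+\mu(\sigma,\cdot)$, and let $\zeta(t):=\|\mu(s(t),\cdot)-\mu(\sigma,\cdot)\|_\infty$. Since $f>0$, we have $\lambda>0$ and
\[
\dot\lambda\ge-\zeta\lambda,\qquad \frac d{dt}\|w^\perp\|_2\le-\gamma\|w^\perp\|_2+\zeta(\lambda+\|w^\perp\|_2).
\]
So $q:=\|w^\perp\|_2/\lambda$ satisfies $\dot q\le(2\zeta-\gamma)q+\zeta$. As $\zeta\to0$, we get $q\to0$. For the last assertion, $s$ is integrable and Lipschitz, so it tends to $0$.
\end{proof}

We call \emph{set-point} a periodic function $S\in C^1(\R,(0,s_{in}))$ such that
\begin{equation}\label{setpoint}
-g(S,r_1)<\frac{\dot S}{s_{in}-S}<u_{max}-g(S,r_0).
\end{equation}
Constants in $(0,s_{in})$ are set-points. Any periodic $C^1$ function with values in $(0,s_{in})$ becomes a set-point once it is slowed down enough.

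\begin{lemma}\label{lem:track}
For every set-point $S$ and every initial datum, there is a control such that $s(t)=S(t)$ for all large $t$.
\end{lemma}

\begin{proof}
With $u=u_{max}$, \eqref{sdot} and \eqref{beta} give $\beta\to1$ and $s\to s_{in}$. Use this control until $s>\max S$ and $|\beta-1|$ is small. Then use $u=0$, under which $s$ decreases to $0$, until the first time $T$ at which $s(T)=S(T)$.

For $t\ge T$, let $w$ solve $\partial_tw=\alpha\Delta w+\mu(S(t),z)w$ with Neumann condition and $w(T)=f(T)$. Its integral $W$ is increasing, and $W(T)-M(T)=s_{in}-S(T)>0$. A direct computation shows that
\[
s=S,\qquad f=\frac{s_{in}-S}{W-M(T)}\,w,\qquad u=\frac{\dot S}{s_{in}-S}+\frac{\dot W}{W-M(T)}=\frac{\dot S}{s_{in}-S}+\beta G
\]
continue the solution of \eqref{main}. Since $|\beta-1|$ stays small, \eqref{setpoint} gives $u\in[0,u_{max}]$.
\end{proof}

\subsection{Proof of Theorem~\ref{th1}}
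Integrating the eigenvalue equation, and using \eqref{key} and $\Phi_s(\rho)\ge\rho$, we find
\begin{equation}\label{Lam}
\Lambda(s)=\int_\Omega g(s,r)\varphi_s\,dz\le b(s)\big(s+r_0+r_1-\K[\varphi_s]\big).
\end{equation}
Jensen's inequality and $\Phi_s\le\Phi_0$ give $G\ge b(s)(s+r_0+r_1-\Phi_0(K))$. For almost every $t>0$, we have $\frac d{dt}\log\|f\|_2\le\Lambda(s)-u$ and $\frac d{dt}\log m=G-u$. Therefore
\[
\frac d{dt}\log\|p\|_2\le b(s(t))\big(\Phi_0(K(t))-\ka\big).
\]
Let $k:=\limsup K$, and suppose that $\Phi_0(k)<\ka$. Since $\|p\|_2\ge|\Omega|^{-1/2}$, the function $b(s(\cdot))$ is integrable. Lemma~\ref{lem:conv} then yields $k=\K[\varphi_0]\ge\ka$, which contradicts $k\le\Phi_0(k)$. Hence $\ka\le\Phi_0(k)$, which is \eqref{lower}. It follows that $\ka\le\Phi_0(\kd)$. Finally, Lemmas~\ref{lem:conv} and \ref{lem:track} with constant set-points give $\kd\le\ka$. \qed

\section{Sharpness of the lower bound}\label{sec3}

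The preceding proof suggests what an extremal example should look like. The stationary populations should be mixtures of the values $r_0$ and $r_1$, while the controlled population should carry a single value of $r$. We first build such an example with finitely many compartments, and then transfer it to \eqref{main}.

\subsection{An extremal compartment model}
A \emph{compartment model} consists of finitely supported probability measures $\nu_1,\dots,\nu_n$ on $[r_0,r_1]$, and of rates $q_{ij}>0$ for $|i-j|=1$. Set
\[
(\mathcal A(s)x)_i:=g(s,\nu_i)x_i+\sum_{|j-i|=1}(q_{ji}x_j-q_{ij}x_i),\qquad \K[x]:=\frac{\sum_i\langle\nu_i\rangle x_i}{\sum_ix_i}.
\]
Let $S$ be continuous and $P$-periodic with values in $[0,s_{in}]$. The period matrix of $\mathcal A(S(t))$ has positive entries. By the Perron--Frobenius theorem, there is exactly one real $\lambda$ for which
\begin{equation}\label{ode}
\dot x=(\mathcal A(S(t))-\lambda)x
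\end{equation}
has a nonzero nonnegative $P$-periodic solution. This solution $x^S$ is unique up to a factor, and $e^{\lambda P}$ is the spectral radius of the period matrix. For $S\equiv\sigma$, $x^\sigma$ is the Perron vector of $\mathcal A(\sigma)$.

\begin{proposition}\label{prop:comp}
Let $r_0<k<k'<\Phi_0(k)$. There is $\sigma_0>0$ such that, for every non-constant set-point $S\le\sigma_0$, some compartment model satisfies
\[
\max_t\K[x^S(t)]<k\qquad\text{and}\qquad\min_{\sigma\in[0,s_{in}]}\K[x^\sigma]>k'.
\]
\end{proposition}

In the proof, compartment $4$ is a source that feeds a long chain. At each constant substrate level, one of the compartments $1,2,3$ outgrows the source. Along $S$, the source outgrows all three, and most of its descendants are found in the chain.

\begin{proof}
\emph{Step 1: the source.} Fix $r_0=\rho_1<\rho_2<\rho_3<\rho_4=r_1$ and $\kappa\in(k',\Phi_0(k))$. We have $\int\Phi_0\,d\pi_\kappa=\kappa$. A small perturbation of $\pi_\kappa$ therefore gives a probability measure $\nu_4$, with support $\{\rho_1,\dots,\rho_4\}$, such that $\langle\nu_4\rangle>k'$ and $\int\Phi_0\,d\nu_4<\Phi_0(k)$. By \eqref{key}, there is $\sigma_0>0$ such that
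\begin{equation}\label{source}
g(s,\nu_4)>g(s,k)\qquad\text{for }0<s\le\sigma_0.
\end{equation}
Let $S\le\sigma_0$ be a non-constant set-point, of period $P$.

\smallskip
\emph{Step 2: three competitors.} Put $\omega(s):=\bar\mu s/\prod_{i=1}^4(s+\rho_i)$. Let $s_c$ and $v>0$ be the mean and the standard deviation of $S$ for the probability measure on $[0,P]$ proportional to $\omega(S(t))\,dt$. The polynomials
\[
Q_1(s)=\frac{v^2}2-(s-s_c)^2,\qquad Q_2(s)=s-s_c-\frac v2,\qquad Q_3(s)=s_c-s-\frac v2
\]
satisfy $\max_jQ_j>0$ on $\R$, and $\overline{\omega(S)Q_j(S)}<0$ for each $j$. Since $\deg Q_j\le2$, a partial fraction decomposition gives $\omega Q_j=\sum_ia_{ij}\,g(\cdot,\rho_i)$ with $\sum_ia_{ij}=0$. For small $\theta>0$, the measures $\nu_j:=\nu_4+\theta\sum_ia_{ij}\delta_{\rho_i}$, $j=1,2,3$, are thus probability measures with $\langle\nu_j\rangle>k'$, and
\begin{equation}\label{compet}
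\max_{j\le3}g(s,\nu_j)\ge g(s,\nu_4)\ \text{ for all }s\ge0,\qquad \max_{j\le3}\overline{g(S,\nu_j)}<\overline{g(S,\nu_4)}.
\end{equation}

\smallskip
\emph{Step 3: the chain.} By \eqref{source} and \eqref{compet}, we can fix $\ell>0$ such that
\[
\lambda_*:=\overline{g(S,\nu_4)}-\ell>\max\Big(\overline{g(S,k)},\ \max_{j\le3}\overline{g(S,\nu_j)}\Big).
\]
There is then $\rho\in(r_0,k)$ with $\overline{g(S,\rho)}=\lambda_*$. For $n\ge6$, set $\nu_5=\dots=\nu_{n-1}=\delta_\rho$ and $\nu_n=\delta_{r_1}$. Take $q_{45}=\ell$ and $q_{i,i+1}=\bar\mu$ for $5\le i\le n-1$. Give all other rates between neighbours the value $\eta>0$.

At $\eta=0$, the matrix $\mathcal A(s)$ is lower triangular, and its first four rows have no off-diagonal entry. Its diagonal entries are
\[
d_4(s)=g(s,\nu_4)-\ell,\qquad d_i(s)=g(s,\rho)-\bar\mu<0\quad(5\le i\le n-1),
\]
and $d_i(s)=g(s,\nu_i)\ge0$ for $i\in\{1,2,3,n\}$.

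\smallskip
\emph{Step 4: the periodic regime.} As $\eta\to0$, the exponent in \eqref{ode} tends to $\max_i\overline{d_i(S)}=\lambda_*$, and this maximum is attained only at $i=4$. Hence any limit point $x$ of the normalized solutions $x^S$ is a nonzero nonnegative periodic solution of \eqref{ode} with $\eta=0$ and $\lambda=\lambda_*$. The triangular structure forces $x_1=x_2=x_3=0$ and $x_4>0$. Normalize it by $x_4(0)=1$. Then $x$ is uniquely determined, and $x_4$ does not depend on $n$.

By the choice of $\rho$, the functions $y_i:=x_i\exp\int_0^t(\lambda_*-g(S,\rho))$ are periodic. They satisfy
\begin{gather*}
\dot y_5=\ell y_4-\bar\mu y_5,\qquad \dot y_i=\bar\mu(y_{i-1}-y_i)\quad(6\le i\le n-1),\\
\dot y_n=\bar\mu y_{n-1}-\big(g(S,\rho)-g(S,r_1)\big)y_n .
\end{gather*}
For $5\le i\le n-1$, averaging gives $\overline{y_i}=\ell\,\overline{y_4}/\bar\mu$. The inequality $\dot y_i\ge-\bar\mu y_i$ and periodicity give $e^{-\bar\mu P}\le y_i/\overline{y_i}\le e^{\bar\mu P}$. So these $n-5$ components are bounded above and below by positive constants independent of $n$. The components $y_4$ and $y_n$ are bounded above independently of $n$. Therefore $\K[x(t)]=\rho+O(1/n)$ uniformly in $t$.

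Fix $n$ such that $\max_t\K[x(t)]<k$. The first inequality of the proposition then holds for all small $\eta$.

\smallskip
\emph{Step 5: the stationary regimes.} Let $\eta\to0$ and $\sigma_\eta\to\sigma\in[0,s_{in}]$. Any limit point $x$ of the normalized Perron vectors is a nonnegative eigenvector of the triangular matrix for the eigenvalue $\max_id_i(\sigma)$. By \eqref{compet}, this eigenvalue is strictly larger than $d_4(\sigma),\dots,d_{n-1}(\sigma)$, even if $\sigma=0$. We obtain successively $x_4=0,\dots,x_{n-1}=0$. Hence $\K[x]\ge\min_{j\le3}\langle\nu_j\rangle>k'$. By compactness, the second inequality holds for all small $\eta$.
\end{proof}

\subsection{Realization on a planar domain}
Let a landscape be given, and let $S\in C^1(\R,[0,s_{in}])$ be $P$-periodic. We recall a consequence of the Krein--Rutman theorem for the period map \cite{Hess}. There is a unique real $\lambda$ for which the Neumann problem
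\begin{equation}\label{per}
\partial_tw=\alpha\Delta w+(\mu(S(t),z)-\lambda)w
\end{equation}
has a positive $P$-periodic solution $w^S$, unique up to a factor. Every positive solution is asymptotic to a positive multiple of $w^S$. Consequently,
\begin{equation}\label{attract}
s(t)=S(t)\text{ for all large }t\quad\Longrightarrow\quad\limsup_{t\to+\infty}K(t)=\max_t\K[w^S(t,\cdot)].
\end{equation}
For $S\equiv\sigma$, one has $w^S=\varphi_\sigma$.

\begin{lemma}\label{lem:real}
Given a compartment model and $\alpha>0$, there are smooth planar landscapes $(\Omega_h,r_h)$, defined for small $h>0$, with the following property. If $P$-periodic functions $S_h\in C^1(\R,[0,s_{in}])$ converge uniformly to $S$ along a sequence $h\to0$, then $\K[w^{S_h}(t,\cdot)]\to\K[x^S(t)]$ uniformly in $t$.
\end{lemma}

\begin{proof}
\emph{Step 1: the domain.} Dilating a landscape amounts to rescaling $\alpha$, so we may take $\alpha=1/h$. Choose $v_1,\dots,v_n>0$ such that
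\[
c_i:=v_iq_{i,i+1}=v_{i+1}q_{i+1,i}\qquad(1\le i<n).
\]
Let $D_1,\dots,D_n$ be rectangles with smoothly rounded corners and areas $v_i$. Center them on the horizontal axis, with consecutive vertical sides at distance $1$. Join $D_i$ to $D_{i+1}$ by a horizontal rectangular channel of width $c_ih$ along this axis. Smooth each re-entrant corner by adding a piece of diameter $O(h)$, made of horizontal segments issued from the adjacent chamber. This defines $\Omega_h$. Choose a smooth function $r_h$ with values in $[r_0,r_1]$ whose distribution on $D_i$, for the normalized Lebesgue measure, converges weakly to $\nu_i$.

\smallskip
\emph{Step 2: two estimates.} Put $\E(\psi,\chi):=h^{-1}\int_{\Omega_h}\nabla\psi\cdot\nabla\chi$ and $\E(\psi):=\E(\psi,\psi)$. Let $\psi_i$ be the mean of $\psi$ on $D_i$. Let $\chi_i$ be the continuous function of the abscissa that equals $1$ on $D_i$, vanishes on the other chambers, and is affine between consecutive chambers. We claim that, if $\|\psi\|_2^2+\E(\psi)=O(1)$, then
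\begin{gather}
\Big\|\psi-\sum_i\psi_i\mathbf 1_{D_i}\Big\|_2=O(h^{1/4}),\label{e1}\\
\E(\psi,\chi_i)=c_{i-1}(\psi_i-\psi_{i-1})+c_i(\psi_i-\psi_{i+1})+O(h^{1/4}),\label{e2}
\end{gather}
where $c_0=c_n=0$.

Indeed, $\|\nabla\psi\|_2=O(h^{1/2})$. The Poincar\'e and trace inequalities on the fixed planar domains $D_i$ give
\begin{equation}\label{trace}
\|\psi-\psi_i\|_{L^2(D_i)}+\|\psi-\psi_i\|_{L^4(\partial D_i)}=O(h^{1/2}).
\end{equation}
The rest of $\Omega_h$ is covered by horizontal segments of length at most $1$, issued from a set $\Gamma\subset\bigcup_i\partial D_i$ of length $O(h)$. The integral of $\psi^2$ over it is at most $2\int_\Gamma\psi^2+C\|\nabla\psi\|_2^2$, which is $O(h^{1/2})$ by \eqref{trace} and H\"older's inequality. This proves \eqref{e1}.

Next, the integral of $h^{-1}\partial_{z_1}\psi$ over the $i$th channel is $c_i$ times the difference between the means of $\psi$ on its two ends. By \eqref{trace} and H\"older's inequality, these means are $\psi_{i+1}+O(h^{1/4})$ and $\psi_i+O(h^{1/4})$. The corner pieces have area $O(h^2)$, so they contribute $O(h^{1/2})$ to $\E(\psi,\chi_i)$. This proves \eqref{e2}.

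\smallskip
\emph{Step 3: passage to the limit.} Normalize $w=w^{S_h}$ by $\max_t\|w(t)\|_2=1$. Integrating \eqref{per} shows that its exponent $\lambda_h$ lies in $[0,\bar\mu]$. Multiplying \eqref{per} by $w$ and by $\partial_tw$ gives
\[
\frac12\frac d{dt}\|w\|_2^2+\E(w)\le\bar\mu,\qquad \frac d{dt}\E(w)\le\frac{\bar\mu^2}2 .
\]
By periodicity, $\sup_t\E(w(t))=O(1)$. Set $x^h_i(t):=\int w\chi_i$. By \eqref{e1}, $x_i^h=v_iw_i+o(1)$. Testing \eqref{per} against $\chi_i$ and using \eqref{e1}--\eqref{e2}, we get
\[
\dot x^h=(\mathcal A(S(t))-\lambda_h)x^h+o(1)
\]
uniformly in $t$. Along a subsequence, $\lambda_h$ converges and $x^h$ converges uniformly to a nonnegative periodic solution of \eqref{ode}. By \eqref{e1} and the normalization, this solution is not zero. It is therefore a multiple of $x^S$, and \eqref{e1} gives the conclusion.
\end{proof}

\subsection{Proof of Theorem~\ref{th2}}
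Let $r_0<k<k'<\Phi_0(k)$. Take $S$ and a compartment model as in Proposition~\ref{prop:comp}. Apply Lemma~\ref{lem:real} with $S_h=S$, and also with convergent sequences of constants. For small $h$, we obtain $\max_t\K[w^S(t,\cdot)]<k$ and $\ka>k'$. By Lemma~\ref{lem:track} and \eqref{attract}, this landscape satisfies
\begin{equation}\label{corner}
\kd<k\qquad\text{and}\qquad\ka>k'.
\end{equation}

Now let $(k,k'')$ be an interior point of $\mathcal R$. Choose $\tilde r_1\in(k,r_1)$ such that $\tilde\Phi_0(k)=k''$, where $\tilde\Phi_0(\rho):=r_0+\tilde r_1-r_0\tilde r_1/\rho$. We use \eqref{corner} and Theorem~\ref{th1} with $\tilde r_1$ in place of $r_1$. For every $k'\in(k,k'')$, they give a landscape with
\[
k'<\ka\le\tilde\Phi_0(\kd)<\tilde\Phi_0(k)=k''.
\]
As $k'\uparrow k''$, we get $(\kd,\ka)\to(k,k'')$. This proves the density. The two suprema are the maxima of $\Phi_0(k)/k$ and of $\Phi_0(k)-k$ on $[r_0,r_1]$. \qed

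\section{Targets that require large oscillations}\label{sec4}

This section proves Theorem~\ref{th3}. The landscape consists of a plateau $A$ on which $r<k_0$, surrounded by a fine mixture of the values $r_0$ and $r_1$ with mean larger than $k_1$. The mixture outgrows the plateau unless $s$ is close to $s_{in}$. A very small patch $B$ of the mixture outgrows the plateau for every $s>0$. During a long starvation, mutation acts almost without selection and disperses the population of $B$, while most of the population of $A$ stays in $A$.

\subsection{The substrate under a periodic bang-bang control}
For $0<\tau<P$, let $u_{\tau,P}$ equal $u_{max}$ on the intervals $[jP,jP+\tau)$, $j\in\mathbb N$, and $0$ elsewhere.

\begin{lemma}\label{lem:cycle}
Let $\sigma\in(0,s_{in})$. There is $C_0\ge1$, depending only on $\sigma$ and the fixed constants, with the following property. Let $\tau>C_0$, $P>C_0\tau$ and $u=u_{\tau,P}$. For every landscape, every $\alpha>0$ and every initial datum, one has $|\dot s|\le C_0$ at large times and, for all large $j$:
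\begin{itemize}
\item the set $I_j:=\{t\in[jP,(j+1)P]\ |\ s(t)\ge\sigma\}$ is an interval, and
\[
[jP+C_0,jP+\tau]\subset I_j\subset[jP,jP+C_0\tau];
\]
\item the integral of $s$ over the gap between $I_j$ and $I_{j+1}$ is at most $C_0$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{beta}, at large times $\beta\in[\frac12,2]$ and $\beta g(\sigma,r_0)\le\frac12(g(\sigma,r_0)+u_{max})<u_{max}$. The bound on $\dot s$ follows from \eqref{sdot}. Put $\xi:=\log\frac s{s_{in}-s}$, and let $\xi_\sigma$ be its value at $s=\sigma$. Then $\dot\xi=\frac{s_{in}}s(u-\beta G)$. So there are $\gamma_1,\gamma_2,\gamma_3>0$, depending only on $\sigma$ and the fixed constants, such that at large times
\[
\begin{cases}
\dot\xi\le-\gamma_1&\text{if }u=0,\\
\dot s\ge\gamma_2&\text{if }u=u_{max}\text{ and }s\le\sigma,\\
\dot\xi\le\gamma_3&\text{if }u=u_{max}\text{ and }s\ge\sigma.
\end{cases}
\]
Hence
\[
\xi((j+1)P)\le\max(\xi(jP),\xi_\sigma)+\gamma_3\tau-\gamma_1(P-\tau).
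\]
Take $C_0\ge\max(1+\gamma_3/\gamma_1,\,s_{in}/\gamma_2)$. Then $\gamma_3\tau-\gamma_1(P-\tau)<0$, and so $s(jP)<\sigma$ for all large $j$.

In such a period, $s$ reaches $\sigma$ within a time $s_{in}/\gamma_2$ and stays above $\sigma$ until $jP+\tau$. It then decreases and returns to $\sigma$ within a further time $\gamma_3\tau/\gamma_1$. Since $s\le s_{in}e^\xi$, its integral over the gap is at most $s_{in}e^{\xi_\sigma}/\gamma_1+s_{in}^2/\gamma_2$. We enlarge $C_0$ accordingly.
\end{proof}

\subsection{Construction of the landscape}
Decreasing $\eps$ only strengthens Theorem~\ref{th3}, so we assume that
\begin{equation}\label{epssmall}
g(2\eps,r_0)<g(s_{in}/2,r_1).
\end{equation}
In particular $\eps<s_{in}/4$.

A \emph{relaxed landscape} is a measurable family $(\nu_z)_{z\in\Omega}$ of probability measures on $[r_0,r_1]$. Given a function $s(\cdot)$, its dynamics is defined by \eqref{lin} with $\int\Phi_s\,d\nu_z$ in place of $\Phi_s(r(z))$, and by $p=w/\int_\Omega w$. For this auxiliary equation we allow $\alpha=0$. The constants below are chosen in the order in which they appear.

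\smallskip
\noindent\emph{Step 1: a relaxed landscape.} Choose $k\in(r_0,k_0)$ such that $\kappa:=\Phi_{s_{in}}(k)>k_1$, and set
\[
a_0:=\frac{\kappa-k_1}{2r_1}\in(0,1),\qquad c_*:=\Phi_{s_{in}-\eps}(k)-\kappa>0.
\]
Fix $\theta>0$ with
\begin{equation}\label{theta}
4\theta\le\kappa-k_1,\qquad 7\theta\le c_*a_0,\qquad \kappa+2\theta<\Phi_{s_{in}}(k_0).
\end{equation}
Define $k'\in(k,k_0)$ by $\Phi_{s_{in}}(k')=\kappa+\theta$, and choose $\sigma\in(0,s_{in})$ with $\Phi_\sigma(k')\le\kappa+2\theta$. Take balls $A_0\Subset A\Subset\Omega$ with $r_1|A|\le\theta|\Omega|$, and set
\[
\nu^0_z:=\delta_k\ \text{ on }A_0,\qquad\nu^0_z:=\delta_{k'}\ \text{ on }A\setminus A_0,\qquad\nu^0_z:=\pi_{\kappa+2\theta}\ \text{ on }\Omega\setminus A .
\]
Two small balls $B\subset\Omega\setminus\overline A$ and $B'\subset A_0$ will be chosen in Step~4. Let $\nu^1$ be obtained from $\nu^0$ by putting $\pi_{\kappa-\theta}$ on $B$. Let $\nu^2$ be obtained from $\nu^1$ by putting $\delta_{r_0}$ on $B'$.

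\smallskip
\noindent\emph{Step 2: the constants of a cycle.} Let $C_0$ be given by Lemma~\ref{lem:cycle}, and let $H:=e^{\bar\mu C_0/r_0}$. Fix $\eta>0$, and then $D>0$, such that
\begin{gather}
k'+(2H+1)r_1\eta\le k_0,\label{eta}\\
e^{t\Delta}\mathbf 1_{\Omega\setminus A}\le\eta\ \text{ on }A_0\qquad\text{for }0\le t\le2D.\label{leak}
\end{gather}
The Neumann heat kernel is continuous and positive on $[D,2D]\times\overline\Omega\times\overline\Omega$. Fix $N$ such that it lies in $[H/N,N/H]$ there.

Given $\tau>C_0$, we say that a relaxed landscape and a mutation rate have property $(\mathcal P_\eta)$ if the following holds. For every $C_0$-Lipschitz function $s:[0,C_0\tau]\to[\sigma,s_{in}]$ and every probability density $p(0)$ with values in $[1/N,N]$,
\begin{align*}
\int_{\Omega\setminus A}p(t)&\le\int_{\Omega\setminus A}p(0)+\eta&&\text{for }0\le t\le C_0\tau,\\
\int_{\Omega\setminus A_0}p(t)&\le\eta&&\text{for }\tau-C_0\le t\le C_0\tau .
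\end{align*}
For $s\in[\sigma,s_{in}]$, the values of $\int\Phi_s\,d\nu_z^0$ on $A_0$, $A\setminus A_0$ and $\Omega\setminus A$ are
\[
\Phi_s(k)<\Phi_s(k')\le\kappa+2\theta .
\]
So, for $\nu^0$ and $\alpha=0$, the fraction of the population outside $A$ does not increase. The fraction outside $A_0$ is at most $Ne^{-ct}/|A_0|$, where $c:=\min_{s\in[\sigma,s_{in}]}b(s)(\Phi_s(k')-\Phi_s(k))>0$. We fix $\tau>C_0$ so large that $(\nu^0,0)$ has property $(\mathcal P_{\eta/3})$.

\smallskip
\noindent\emph{Step 3: stability.} Consider relaxed landscapes $\nu^{(n)}$ and $\nu$, and rates $\alpha_n\to\alpha$. Suppose that, for every $s$, the functions $z\mapsto\int\Phi_s\,d\nu^{(n)}_z$ converge to $z\mapsto\int\Phi_s\,d\nu_z$ in one of the following senses:
\begin{itemize}
\item[(i)] in $L^1(\Omega)$, and $\alpha=0$;
\item[(ii)] weakly-$*$ in $L^\infty(\Omega)$, and $\alpha>0$.
\end{itemize}
We claim that if $(\nu,\alpha)$ has property $(\mathcal P_{\eta'})$ and $\eta''>\eta'$, then $(\nu^{(n)},\alpha_n)$ has property $(\mathcal P_{\eta''})$ for large $n$.

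Suppose not, and take $s_n$, $p_n(0)$ and $t_n$ that violate it. Along a subsequence, $s_n$ converges uniformly, $p_n(0)$ converges weakly-$*$, and $t_n\to t$. The corresponding solutions $w_n$ of the linear equation satisfy $0\le w_n\le N$, and their integrals are bounded below by a positive constant. For $\psi\in C_c^\infty(\Omega)$, the functions $t\mapsto\int w_n\psi$ are uniformly Lipschitz. So we may assume that $w_n$ converges to some $w$ weakly-$*$ in $L^\infty(\Omega)$, uniformly in time.

In case (i), the potentials converge strongly in $L^1$. In case (ii), they converge weakly-$*$, while $w_n$ is bounded in $L^2(0,C_0\tau;H^1(\Omega))$ and converges strongly in $L^2$ by the Aubin--Lions lemma. In both cases we can pass to the limit in the product, and $w$ solves the limit equation. Then $p_n(t_n)$ converges weakly-$*$ to $p(t)$, which contradicts $(\mathcal P_{\eta'})$.

\smallskip
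\noindent\emph{Step 4: the two patches.} By case (i), there is $\eta_1>0$ such that $(\nu^2,\alpha)$ has property $(\mathcal P_{2\eta/3})$ whenever $\alpha,|B|,|B'|\le\eta_1$. Fix such a ball $B$, and $\psi_B\in C_c^\infty(B)$ with $\|\psi_B\|_2=1$. Then fix $\alpha_1>0$ such that
\begin{equation}\label{alpha1}
\alpha_1\le\min\Big(\eta_1,\frac D{C_0\tau}\Big),\qquad\alpha_1\|\nabla\psi_B\|_2^2<\frac{\theta a_0}2\min_{[\eps,s_{in}]}b .
\end{equation}

For $\alpha\in[\alpha_1/L,\alpha_1]$ and $t\ge1$, the densities $p(t)$ of all solutions of \eqref{main}, for all landscapes on $\Omega$, form a bounded subset of $H^1(\Omega)$. To see this, solve $\partial_tw=\alpha\Delta w+\mu w$ on $[t-1,t]$ with $w(t-1)=p(t-1)$. Since $0\le\mu\le\bar\mu$, we have $\int w\ge1$, and comparison with the heat equation bounds $w$ uniformly on $[t-\frac12,t]$. Duhamel's formula and $\|\nabla e^{t\Delta}\|_{L^2\to L^2}\le t^{-1/2}$ then bound $\|\nabla w(t)\|_2$.

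Let $\mathcal C$ be this set of densities, together with $\psi_B^2$ and $1/|\Omega|$. It is relatively compact in $L^2(\Omega)$. Fix $B'$ such that $|B'|\le\eta_1$ and
\begin{equation}\label{Bprime}
r_1\int_{B'}p\le\frac{\theta a_0}8\qquad\text{for all }p\in\mathcal C .
\end{equation}

Take $\psi\in C_c^\infty(B')$ with $\|\psi\|_2=1$. If a landscape equals $r_0$ on the support of $\psi$, then $\Lambda(\sigma)\ge g(\sigma,r_0)-\alpha\|\nabla\psi\|_2^2$. By \eqref{key} and \eqref{Lam}, this gives $\K[\varphi_\sigma]\le r_0+\alpha\|\nabla\psi\|_2^2/b(\sigma)$. Hence we can fix $\alpha_2\in(0,\alpha_1/L]$ such that, for every such landscape,
\begin{equation}\label{alpha2}
\K[\varphi_\sigma]<k_0\qquad\text{for }0<\alpha\le\alpha_2 .
\end{equation}

\smallskip
\noindent\emph{Step 5: a smooth landscape.} Replace each two-point measure in $\nu^2$ by thin parallel layers of the values $r_0$ and $r_1$, in the corresponding proportions. Extend the value $k'$ slightly beyond $A$, and mollify on a much smaller scale. This produces smooth functions $r^{(n)}$ with minimum $r_0$ and maximum $r_1$, such that $r^{(n)}\le k'$ on $A$ and $r^{(n)}=r_0$ on the support of $\psi$. As the scales tend to $0$, $F(r^{(n)})$ converges weakly-$*$ to $\int F\,d\nu^2_z$ for every continuous $F$.

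We take $r=r^{(n)}$ with $n$ large. By case (ii) and the compactness of $[\alpha_2,\alpha_1]$,
\begin{equation}\label{Pr}
(r,\alpha)\text{ has property }(\mathcal P_\eta)\qquad\text{for all }\alpha\in[\alpha_2,\alpha_1].
\end{equation}
Put $R_s(z):=\int\Phi_s\,d\nu_z^1$. By \eqref{Bprime} and the relative compactness of $\mathcal C$, we may also require that
\begin{equation}\label{approx}
\Big|\int_\Omega(\Phi_s(r)-R_s)\,p\Big|\le\frac{\theta a_0}4,\qquad\Big|\int_\Omega(r-\langle\nu^1_z\rangle)\,p\Big|\le\theta
\end{equation}
for all $p\in\mathcal C$ and all $s\in[0,s_{in}]$.

\subsection{Proof of Theorem~\ref{th3}}

\begin{proof}[Proof of (a)]
For $\alpha\le\alpha_2$, the level $k_0$ can be held by \eqref{alpha2} and Lemmas~\ref{lem:conv} and \ref{lem:track}.

Let $\alpha\in[\alpha_2,\alpha_1]$, and take $u=u_{\tau,P}$ with $P:=2D/\alpha$. By \eqref{alpha1}, $C_0\tau\le P/2$, so Lemma~\ref{lem:cycle} applies. For large $j$, the length of $I_j$ lies in $[\tau-C_0,C_0\tau]$, and the length of the next gap lies in $[D/\alpha,2D/\alpha]$. Let $t_j$ be the right endpoint of $I_j$. Since $0\le b(s)\Phi_s(r)\le\bar\mu s/r_0$, the comparison principle for \eqref{lin} gives, throughout this gap,
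\begin{equation}\label{gap}
H^{-1}e^{\alpha(t-t_j)\Delta}p(t_j)\le p(t)\le He^{\alpha(t-t_j)\Delta}p(t_j).
\end{equation}
Therefore $1/N\le p\le N$ at the left endpoint of $I_j$, for all large $j$. We apply \eqref{Pr} on $I_j$, extending $s$ by a constant if necessary, and obtain $\int_{\Omega\setminus A_0}p(t_j)\le\eta$.

By \eqref{gap}, \eqref{leak} and the symmetry of the heat semigroup, $\int_{\Omega\setminus A}p\le2H\eta$ throughout the next gap. By \eqref{Pr} again, $\int_{\Omega\setminus A}p\le(2H+1)\eta$ throughout $I_{j+1}$. This last bound thus holds at all large times. Since $r\le k'$ on $A$, \eqref{eta} gives $K(t)\le k_0$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\alpha\in[\alpha_1/L,\alpha_1]$, and consider a solution that holds the level $k_1$. Set $a(t):=\int_Ap(t)$. Outside $A$ we have $\langle\nu_z^1\rangle\ge\kappa-\theta$, so \eqref{approx} gives $K\ge\kappa-2\theta-r_1a$ for $t\ge1$. By \eqref{theta},
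\begin{equation}\label{mass}
a(t)\ge a_0\qquad\text{for all large }t.
\end{equation}
For any smooth $\psi$ with $\|\psi\|_2=1$, equation \eqref{lin} and an integration by parts give
\begin{align}
\frac d{dt}\int_\Omega\psi^2\log p
&=b(s)\int_\Omega\Phi_s(r)(p-\psi^2)+\alpha\int_\Omega\big(|\psi\nabla\log p-\nabla\psi|^2-|\nabla\psi|^2\big)\notag\\
&\ge b(s)\int_\Omega\Phi_s(r)(p-\psi^2)-\alpha\|\nabla\psi\|_2^2 .\label{picone}
\end{align}
On the other hand, $\int_\Omega\psi^2\log p\le\|\psi\|_\infty^2$, because $\log p\le p$.

\smallskip
\emph{First case: $s(t)\ge\eps$ for all large $t$.} We have $R_s\ge\kappa-\theta$ on $\Omega$, $R_s\ge\kappa$ on $A$, and $R_s=\kappa-\theta$ on $B$. By \eqref{approx} and \eqref{mass},
\[
\int_\Omega\Phi_s(r)(p-\psi_B^2)\ge\frac{\theta a_0}2
\]
at large times. By \eqref{alpha1} and \eqref{picone}, $\int\psi_B^2\log p\to+\infty$, which is impossible.

\smallskip
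\emph{Second case: $s(t)\le s_{in}-\eps$ for all large $t$.} Now $R_s\ge\kappa+c_*$ on $A$, so that
\[
\int_\Omega R_sp\ge\kappa-\theta+c_*a_0\ge\kappa+6\theta .
\]
The average of $R_s$ over $\Omega$ is at most $\kappa+2\theta+r_1|A|/|\Omega|\le\kappa+3\theta$. With $\psi=|\Omega|^{-1/2}$, \eqref{approx} shows that the right-hand side of \eqref{picone} is at least $\theta b(s)$ at large times. Hence $b(s(\cdot))$ is integrable. Lemma~\ref{lem:conv} then gives $a(t)\to|A|/|\Omega|\le\theta/r_1<a_0$, which contradicts \eqref{mass}.

\smallskip
Both cases are excluded, which proves the two bounds on $s$. If we had $\ka<k_1$, a constant set-point would hold the level $k_1$ and violate these bounds. So $\ka\ge k_1$.

Finally, suppose that $u$ is constant. It is not zero, since $s$ would then be monotone. Thus $\beta\to1$. At arbitrarily large times, $s=2\eps$ and $\dot s\le0$, so \eqref{sdot} gives $u\le g(2\eps,r_0)$. At arbitrarily large times, $s=s_{in}/2$ and $\dot s\ge0$, so $u\ge g(s_{in}/2,r_1)$. This contradicts \eqref{epssmall}.
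\end{proof}

\section{Concluding remarks and perspectives}

Under Hypothesis~\ref{hyp}, the reachability result of \cite{ABC} can be improved by time-dependent controls to the following extent.
\begin{itemize}
\item If some control holds the level $k$, then a constant set-point holds any level above $r_0+r_1-r_0r_1/k$, at the same mutation rate (Theorem~\ref{th1}).
\item Over all landscapes, this bound is optimal for every choice of the operating parameters (Theorem~\ref{th2}).
\item At a fixed level and on a fixed domain, the factor gained in the range of mutation rates is unbounded as $r$ varies (Theorem~\ref{th3}).
\end{itemize}

Our examples are designed to be extremal, and we do not claim that oscillations help for a simple function such as $r(z)=z$. On a prescribed domain, as $r$ and $\alpha$ vary, Theorems~\ref{th1} and \ref{th3} place the supremum of $\ka$ under the constraint $\kd\le k$ between $\Phi_{s_{in}}(k)$ and $\Phi_0(k)$. These two bounds agree in the limit $s_{in}\to0$. We have not determined this supremum for a fixed $s_{in}$ on a prescribed domain, for instance on an interval.

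\end{document}
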